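# Having Enough Visible Atoms Is Not $\Pi_2^p$-Hard Relative to a Random Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In answer set programming, alternative encodings of a problem are compared on their visible atoms. Janhunen and Oikarinen showed that visible equivalence is coNP-complete for programs having *enough visible atoms*. They placed the recognition of such programs between coNP and $\Pi_2^p$, and left the complexity of equivalence unsettled under the weaker assumption of *separability*. We show that these two problems are polynomially equivalent, and that no relativizing proof puts them in coNP or makes them $\Pi_2^p$-hard. Relative to a random oracle, they are not $\Pi_2^p$-hard even under Turing reductions that are both randomized and nondeterministic. Relative to another oracle, the gap contains an infinite hierarchy: equivalence with at most $k+1$ stable models per visible part has no nondeterministic Turing reduction to equivalence with at most $k$. Both separations follow from one unconditional exponential lower bound.

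## 1 Introduction

In answer set programming (ASP), the solutions of a problem are represented by the stable models of a logic program (Gelfond and Lifschitz 1988). Programs are revised as they are developed, and successive versions seldom use the same auxiliary atoms. *Visible equivalence* therefore hides such atoms and asks for a bijection between stable models that preserves their visible parts.

Janhunen and Oikarinen (2007) verify visible equivalence by two calls to an answer set solver. Their method requires *enough visible atoms*: the hidden part of a program must have exactly one stable model for each interpretation of the visible atoms. Under this assumption, verification is coNP-complete (their Theorem 5.11). The assumption was later carried over to program modules (Oikarinen and Janhunen 2008) and disjunctive programs (Janhunen et al. 2009).

Their analysis leaves two questions. First, the problem **EVA** of checking the assumption is shown only to be coNP-hard and in $\Pi_2^p$ (their Proposition 4.14). Second, one could assume merely *separability*, meaning that distinct stable models have distinct visible parts. They suggest that verification then rises to the second level of the polynomial hierarchy.

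We observe that both problems are equivalent to evaluating sentences $\forall x\,\exists! y\,C(x,y)$. One might expect this to be $\Pi_2^p$-complete, since uniqueness rarely makes a quantifier easier. Satisfiability reduces to unique satisfiability under randomized reductions (Valiant and Vazirani 1986). The prefix $\exists\exists!$ is $\Sigma_2^p$-complete (Marx 2008). With randomness, the whole polynomial hierarchy can be made unambiguous if queries that violate uniqueness are tolerated (Hirsch and Sokolov 2014).

In this article, we show that the expectation fails for programs that may call an oracle.

1. Relative to a random oracle, **EVA** and the equivalence of separable programs are not $\Pi_2^p$-hard, even under randomized nondeterministic Turing reductions (Theorem 6.2).
2. Let $\mathbf{EQV}_k$ be visible equivalence for programs with at most $k$ stable models per visible part. Relative to a suitable oracle, $\mathbf{EQV}_{k+1}\notin\mathrm{NP}^{\mathbf{EQV}_k}$ for every $k\ge0$ (Theorem 6.1). Here $\mathbf{EQV}_0$ is coNP-complete, $\mathbf{EQV}_1$ is equivalent to **EVA**, and all levels lie in $\Pi_2^p$.

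These results do not settle the unrelativized questions, where either separation would imply $\mathrm P\ne\mathrm{NP}$. They do exclude every hardness proof that relativizes.

The closest earlier results concern the case $k=0$, where $\mathrm{NP}^{\mathbf{EQV}_0}=\Sigma_2^p$. Oracles separate $\Pi_2^p$ from $\Sigma_2^p$ (Baker and Selman 1979), also by languages with unambiguous quantifiers (Spakowski and Tripathi 2007, building on Sheu and Long 1996). A random oracle separates the two classes as well (Rossman et al. 2015). We claim no novelty for that case. For $k\ge1$, the machine may itself ask two-quantifier questions, and these need not obey any promise.

Other separations involving uniqueness (Blass and Gurevich 1982) and bounded ambiguity (Beigel 1989) take place inside $\mathrm P^{\mathrm{NP}}$. The limits on witness isolation due to Dell et al. (2013) and Ben Daniel (2026) need no oracle, but concern procedures that prune the solutions of a given circuit.

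The article proceeds as follows. Section 2 recalls the notions needed, and Section 3 gives the unrelativized reductions. Section 4 introduces oracles and a combinatorial model of computations with equivalence queries. The lower bound for this model appears in Section 5 and is applied in Section 6. Section 7 concludes. The longer proofs are in Appendix A.

## 2 Programs with Hidden Atoms

By a *program* we mean a finite ground SMODELS program $P$ whose atoms are listed and divided into visible atoms $\mathrm{Hb_v}(P)$ and hidden atoms. Our constructions use only *normal* programs, whose rules have the form
$$h\leftarrow a_1,\dots,a_n,{\sim}b_1,\dots,{\sim}b_m.$$
A set $M$ of atoms is a *stable model*, written $M\in\mathrm{SM}(P)$, if it is the least model of the reduct $P^M$. The reduct keeps the rules whose negative literals hold in $M$ and deletes those literals.

For $V\subseteq\mathrm{Hb_v}(P)$, the *hidden part* $P_{\mathrm h}/V$ keeps the rules that have a hidden head and whose visible body literals hold in $V$. Those literals are again deleted. For the other rule types we refer to Janhunen and Oikarinen (2007). We use only that hidden parts can be computed, and stability tested, in polynomial time.

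Let $\#_P(V)$ be the number of $M\in\mathrm{SM}(P)$ with $M\cap\mathrm{Hb_v}(P)=V$.

**Definition 2.1** (Janhunen and Oikarinen 2007). Programs $P$ and $Q$ are *visibly equivalent*, $P\equiv_{\mathrm v}Q$, if they have the same visible atoms and $\#_P=\#_Q$. A program $P$ is *separable* if $\#_P(V)\le1$ for all $V$. It has *enough visible atoms* if $|\mathrm{SM}(P_{\mathrm h}/V)|=1$ for all $V$.

**Definition 2.2.** A program $P$ is *$k$-ambiguous* if $\#_P(V)\le k$ for all $V$. We consider the following languages.

- $P\in\mathbf{EVA}$ iff $P$ has enough visible atoms.
- $\langle P,Q\rangle\in\mathbf{EQV}_k$ iff $P\equiv_{\mathrm v}Q$ and both programs are $k$-ambiguous.
- $\langle P,Q,1^k\rangle\in\mathbf{EQV}_*$ iff $\langle P,Q\rangle\in\mathbf{EQV}_k$.

We need the usual encoding of circuits by rules.

**Lemma 2.3.** *From a circuit $C(x,y)$ one can compute in polynomial time a normal program $P_C$ with visible atoms $x$ such that, for every $V$,*
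$$\#_{P_C}(V)=|\mathrm{SM}((P_C)_{\mathrm h}/V)|=|\{y\mid C(V,y)=1\}|.$$

*Proof.* Assume that $C$ consists of NOR gates. For each input $a$, include $a\leftarrow{\sim}a'$ and $a'\leftarrow{\sim}a$. For a gate $g$ with inputs $a_1,\dots,a_r$, include $g\leftarrow{\sim}a_1,\dots,{\sim}a_r$. For the output $o$, include $f\leftarrow{\sim}o,{\sim}f$.

There are no positive body atoms, so $M$ is stable iff it consists of the heads of the rules whose bodies hold in $M$. This says that each $a'$ is the complement of $a$, each gate has its correct value, $o$ is true, and $f$ is false. The same argument applies to the hidden part, where $x$ is fixed to $V$. ∎

## 3 Complexity without Oracles

Let $\forall\exists!\mathbf{SAT}$ consist of the circuits $C(x,y)$ such that for every $x$ exactly one $y$ satisfies $C$.

**Theorem 3.1.** *The problems $\mathbf{EVA}$, $\mathbf{EQV}_1$, and $\forall\exists!\mathbf{SAT}$ are equivalent under polynomial-time many-one reductions. This remains true for normal programs.*

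*Proof.* Let $\top$ be a constantly true circuit with inputs $x$ only. By Lemma 2.3,
$$C\in\forall\exists!\mathbf{SAT}\iff P_C\in\mathbf{EVA}\iff\langle P_C,P_\top\rangle\in\mathbf{EQV}_1.$$
Conversely, $\mathbf{EVA}$ reduces to $\forall\exists!\mathbf{SAT}$ through the circuit that tests $y\in\mathrm{SM}(P_{\mathrm h}/x)$.

For $\mathbf{EQV}_1$, we may assume that the visible atoms agree. Membership then means that every stable model of either program has exactly one partner with the same visible part in the other program. Indeed, if $\#_P(V)\ge1$, this condition gives $\#_Q(V)=1$ and then $\#_P(V)=1$. Let $x$ encode one of the two programs and an interpretation $M$ for it. If $M$ is stable, the circuit accepts the encodings $y$ of its partners. Otherwise it accepts only $y=0$. ∎

**Proposition 3.2.** *The problem $\mathbf{EQV}_0$ is coNP-complete, each $\mathbf{EQV}_k$ Turing reduces to $\mathbf{EQV}_{k+1}$ in polynomial time, and $\mathbf{EQV}_*\in\Pi_2^p$.*

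*Proof.* Being $k$-ambiguous is in coNP, even with $k$ given in unary. Hence $\mathbf{EQV}_0\in\mathrm{coNP}$. Every $\mathbf{EQV}_k$ is coNP-hard, since $C(x)$ is unsatisfiable iff $\langle P_C,P_{\neg\top}\rangle\in\mathbf{EQV}_k$. Thus two queries to $\mathbf{EQV}_{k+1}$ decide $\mathbf{EQV}_k$.

Finally, consider $k$-ambiguous programs with the same visible atoms. They are equivalent iff, for all $j\le k$ and any $j$ distinct stable models of either program with a common visible part, the other program has $j$ distinct stable models with that visible part. This is a $\Pi_2^p$ condition. ∎

A standard argument for unique satisfiability (see Chang et al. 1995) shows that a polynomial translation is unlikely to exist for separable programs.

**Proposition 3.3.** *If some language in coNP agrees with $\equiv_{\mathrm v}$ on all pairs of separable normal programs, then the polynomial hierarchy collapses. In particular, it collapses if $\mathbf{EVA}\in\mathrm{coNP}$.*

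*Proof.* If $C(y)$ has at most one solution, then $P_C$ is separable. It is visibly equivalent to the empty program iff $C$ is satisfiable. So some $S\in\mathrm{NP}$ contains all unsatisfiable circuits and no uniquely satisfiable one.

The randomized reduction of Valiant and Vazirani (1986) preserves unsatisfiability and makes a satisfiable circuit uniquely satisfiable with inverse polynomial probability. By a union bound, some polynomially long list of seeds contains a successful seed for every satisfiable circuit of a given length. A circuit is unsatisfiable iff all its images under these seeds lie in $S$. Thus $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which collapses the hierarchy to its third level (Yap 1983). The last claim follows from Theorem 3.1. ∎

On the other hand, $\mathrm{UP}=\mathrm{NP}$ would make $\forall\exists!\mathbf{SAT}$ complete for $\Pi_2^p$. Disproving $\Pi_2^p$-hardness outright would therefore separate UP from NP, and we turn to oracles.

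## 4 Programs with Oracle Literals

**Definition 4.1.** Let $O\subseteq\{0,1\}^*$. An *oracle literal* has the form $O(a_1,\dots,a_r)$, where each $a_i$ is an atom or a Boolean constant. It holds in $M$ if the string of truth values of its arguments belongs to $O$. Such literals may occur in the bodies of normal rules. The reduct treats them like negative literals, and the hidden part replaces their visible arguments by constants.

We write $\mathbf{EVA}^O$, $\mathbf{EQV}^O_k$, and $\mathbf{EQV}^O_*$ for the resulting languages. An oracle gate $g$ is encoded by $g\leftarrow O(a_1,\dots,a_r)$. With this addition, Lemma 2.3, Theorem 3.1, and Proposition 3.2 hold relative to every $O$, with the same proofs.

We next describe how an equivalence query depends on the bits of $O$. A *term* is a conjunction of Boolean literals, and its *width* is the number of literals. For a finite list $F$ of terms, let $\#F(x)$ be the number of entries true at $x$, counting repetitions. From now on, $k\ge0$, $w\ge1$, and $K=k+1$.

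**Definition 4.2.** A set $A$ of Boolean assignments is a *$(k,w)$-set* if there are finitely many pairs $(F,G)$ of lists of terms of width at most $w$ such that
$$x\in A\iff \#F(x)=\#G(x)\le k\ \text{ for every pair }(F,G).$$

The number and lengths of the lists are unrestricted. These sets are closed under intersection and under substituting constants or literals for variables. A CNF of width $w$ defines a $(k,w)$-set: let $F$ list its negated clauses and let $G$ be empty.

**Example 4.3.** A *table* is a Boolean matrix with $N$ rows and $m$ columns. The *weight* of a row is its number of ones. For each row, let $F$ list its variables. Let $G$ contain the empty term and $k$ copies of each conjunction of $K$ distinct variables of the row. At weight $h$,
$$\#F=h\qquad\text{and}\qquad\#G=1+k\binom hK.\tag{1}$$
Hence the tables whose rows all have weight $1$ or $K$ form a $(K,K)$-set.

**Lemma 4.4.** *Consider a nondeterministic machine with oracles $O$ and $\mathbf{EQV}_*^O$ that runs for at most $t$ steps on a given input. Suppose that its queries $\langle P,Q,1^j\rangle$ have $j\le k$, and fix $O$ outside a finite set of strings. The assignments to the remaining oracle bits on which the machine accepts form a union of $2^{\mathcal O(t^3)}$ many $(k,t^2+t)$-sets. The implicit constant does not depend on $k$.*

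The proof is given in Appendix A.

## 5 An Exponential Lower Bound

We show that a small union of $(k,w)$-sets can rarely tell a random table from the same table with one row *cleared*, that is, set to zero. The first lemma concerns a single row. It says that a set which rejects the zero row must also reject many other rows.

**Lemma 5.1.** *Let $A\subseteq\{0,1\}^m$ be a $(k,w)$-set with $0\notin A$. Let $\ell\ge1$ and $m\ge4K^2\ell w$. If $r_j$ is the fraction of vectors of weight $j$ that lie outside $A$, then $Kr_\ell+r_{K\ell}\ge1/2$.*

The second lemma says that few accepted tables are sensitive in many rows. Draw the rows of a table $x$ independently from a distribution $\nu$, and put
$$\sigma_A(x)=\sum_{i=1}^N\Pr[\,x\text{ with row }i\text{ redrawn from }\nu\text{ lies outside }A\,].$$

**Lemma 5.2.** *For every $\nu$ and every $(k,w)$-set $A$ of tables,*
$$\mathbb E\big[\mathbf 1_A(x)\,2^{\sigma_A(x)/D}\big]\le4,\qquad\text{where }D=20K^4w^3.$$

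Both lemmas are proved in Appendix A. For a set $U$ of tables and $x\in U$, call a row *critical* if clearing it gives a table outside $U$.

**Theorem 5.3.** *Let $\ell\ge1$ and $m\ge4K^2\ell w$. Suppose that $\nu$ is invariant under permutations of the columns and gives probability at least $\beta$ to each of the weights $\ell$ and $K\ell$. If $U$ is a union of $L$ many $(k,w)$-sets, then*
$$\Pr[\,x\in U\text{ and }x\text{ has at least }N/2\text{ critical rows}\,]\le4L\cdot2^{-\beta N/(160K^5w^3)}.$$

*Proof.* Let $A$ be one of the $L$ sets, let $x\in A$, and let row $i$ be critical. Fixing the other rows turns $A$ into a $(k,w)$-set that omits the zero row. By Lemma 5.1,
$$\max(r_\ell,r_{K\ell})\ge\frac1{2(K+1)}\ge\frac1{4K}.$$
So redrawing row $i$ leaves $A$ with probability at least $\beta/(4K)$. If $N/2$ rows are critical, then $\sigma_A(x)\ge\beta N/(8K)$. By Lemma 5.2 and Markov's inequality, such $x\in A$ have total probability at most $4\cdot2^{-\beta N/(8KD)}$. Sum over the $L$ sets. ∎

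**Corollary 5.4.** *Let $m\ge4K^2w$. Suppose that a union of $L$ many $(k,w)$-sets contains all tables with row weights in $\{1,K\}$, but no table obtained from one of these by clearing a row. Then*
$$L\ge\tfrac14\cdot2^{N/(320K^5w^3)}.$$

*Proof.* Let $\nu$ choose weight $1$ or $K$ by a fair coin and then a uniform row of that weight. Apply Theorem 5.3 with $\ell=1$ and $\beta=1/2$. The event in that theorem has probability one. ∎

The linear dependence of the exponent on $N$ is optimal for $k\ge1$ and $w\ge K$. Indeed, $2^N$ sets suffice: prescribe the weight of each row, and express weight $h\in\{1,K\}$ by requiring exactly one true conjunction of $h$ distinct variables.

## 6 Relativized Separations

We write $\mathrm{NP}^{O,B}$ for nondeterministic polynomial time with oracles $O$ and $B$. A machine querying $\mathbf{EQV}_k^O$ is regarded as querying $\mathbf{EQV}_*^O$ with the fixed last component $1^k$.

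**Theorem 6.1.** *There is an oracle $O$ with the following properties.*

1. *For every $k\ge0$, we have $\mathbf{EQV}^O_{k+1}\notin\mathrm{NP}^{O,\mathbf{EQV}_k^O}$. Every machine of this type errs on a pair of $(k+1)$-ambiguous normal programs with oracle literals.*
2. *$\Pi_2^{p,O}\not\subseteq\mathrm{NP}^{O,\mathbf{EQV}_*^O}$.*

*In particular, $\mathbf{EVA}^O$ is neither in $\Sigma_2^{p,O}$ nor $\Pi_2^{p,O}$-hard.*

*Proof.* Read the oracle bits of length $9n$ as a table with $N=2^{6n}$ rows and $m=2^{3n}$ columns. We give each machine an input that it should accept iff this table has no zero row.

For item 1, let $K=k+1$. Define two polynomial-size oracle circuits whose input $x$ is a row index. The first accepts $y$ iff entry $(x,y)$ is one. The second takes $y=(c,a_1,\dots,a_K)$. It accepts $y=0$, and it accepts those $y$ for which $1\le c\le k$, $a_1<\dots<a_K$, and all entries $(x,a_j)$ are one.

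By Lemma 2.3, the corresponding programs have the counts in (1). If all row weights lie in $\{0,1,K\}$, both programs are $K$-ambiguous, and they are equivalent iff no row is zero. This pair is the input.

For item 2, let $K=2^n$ and $k=K-1$, and use the input $1^n$. The language of all $1^n$ whose table has no zero row belongs to $\Pi_2^{p,O}$. For large $n$, every query $\langle P,Q,1^j\rangle$ of a polynomial-time machine has $j\le k$.

Enumerate all these requirements, using polynomially clocked machines. At each stage, choose a large $n$ such that no string of length $9n$ has been decided, and let $t=n^{\mathcal O(1)}$ be the time bound. Exclude from $O$ all undecided strings of length at most $t$ outside the table.

By Lemma 4.4, the accepted tables form a union of $L$ many $(k,w)$-sets, with $w$ and $\log L$ polynomial in $n$. For large $n$ we have $K\le2^n$, and hence $m\ge4K^2w$ and
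$$\frac N{320K^5w^3}\ge\frac{2^n}{320w^3}>\log_2L+2.$$
By Corollary 5.4, the machine errs on some table with row weights in $\{0,1,K\}$. Put that table into $O$. The computation and the answers to its queries depend only on strings of length at most $t$, so later stages preserve the error.

The final assertion follows from Theorem 3.1 and from $\mathrm{NP}^{O,\mathbf{EQV}_0^O}=\Sigma_2^{p,O}$. ∎

The failure of $\Pi_2^p$-hardness needs no specially constructed oracle, and randomness does not repair it. A language is in $\mathrm{BP}\cdot\mathrm{NP}^{O,B}$ if an $\mathrm{NP}^{O,B}$ machine, given an additional random string of polynomial length, decides each input correctly with probability at least $2/3$. This covers deterministic, bounded-error, and nondeterministic polynomial-time Turing reductions to $B$.

**Theorem 6.2.** *Let each string belong to $O$ independently with probability $1/2$. With probability one, some language in $\Pi_2^{p,O}$ lies outside $\mathrm{BP}\cdot\mathrm{NP}^{O,\mathbf{EQV}_k^O}$ for every constant $k$.*

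The proof is given in Appendix A. Theorem 3.1 and the case $k=1$ yield the following.

**Corollary 6.3.** *With probability one over $O$, none of $\mathbf{EVA}^O$, $\mathbf{EQV}_1^O$, and $\forall\exists!\mathbf{SAT}^O$ is $\Pi_2^{p,O}$-hard, even under randomized nondeterministic polynomial-time Turing reductions.*

## 7 Conclusion

Recognizing programs with enough visible atoms is as hard as verifying the equivalence of separable programs. Neither problem is in coNP unless the polynomial hierarchy collapses. No relativizing proof shows that polynomially many calls to an NP solver suffice for them, and none shows that they are $\Pi_2^p$-hard. Relative to one oracle, each additional stable model allowed per visible part makes verification strictly harder.

Several questions remain.

- Does $\mathbf{EVA}\in\Sigma_2^p$ imply a collapse of the polynomial hierarchy?
- Is $\mathbf{EVA}$ outside $\Sigma_2^p$ relative to a random oracle?
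- Does Theorem 6.2 extend to $\mathbf{EQV}_*$? For polynomial ambiguity we have only the constructed oracle of Theorem 6.1.

## Appendix A Proofs

### Proof of Lemma 4.4

Consider a query $\langle P,Q,1^j\rangle$, so that $j\le t$. If the visible atoms differ, the answer is constant. Otherwise fix a visible interpretation $V$.

The stability of an interpretation $M$ of $P$ depends on at most $t$ oracle bits, whose addresses are determined by $M$. For each $M$ with visible part $V$, and each assignment to these bits that makes $M$ stable, put the term describing that assignment into a list $F_V$. Then $\#F_V=\#_P(V)$, and $F_V$ has at most $4^t$ entries. Define $G_V$ from $Q$ in the same way.

The answer is *yes* iff, for all $V$, we have $\#F_V=\#G_V\le k$ and no $j+1$ entries of $F_V$ are true. The last condition is a CNF of width $(j+1)t$. So the answer *yes* defines a $(k,t^2+t)$-set.

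The answer is *no* iff, for some $V$, one of the following holds.

- Some $j+1$ specified entries of one list are true.
- The true entries of $F_V$ and $G_V$ are exactly two specified sublists of different lengths, both at most $j$.

There are $2^{\mathcal O(t^2)}$ such specifications, and each is a CNF of width at most $t$.

There are $2^{\mathcal O(t)}$ accepting paths with guessed answers. For each path, choose a specification for every negative equivalence answer, giving $2^{\mathcal O(t^3)}$ choices in all. Intersect the resulting conditions with those for the positive answers and with the literals for direct queries to $O$. Finally, substitute the fixed oracle bits. The machine accepts exactly on the union of these $(k,t^2+t)$-sets. ∎

### Proof of Lemma 5.1

Identify vectors with sets of positions, and fix a pair $(F,G)$ that fails at $\emptyset$. Choose disjoint $\ell$-sets $S_1,\dots,S_K$ uniformly at random, and let $S$ be their union. Each $S_j$ is a uniform $\ell$-set, and $S$ is a uniform $K\ell$-set. A given position lies in $S$ with probability
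$$\theta=K\ell/m\le1/(4Kw).$$

Suppose first that one list has $K$ entries true at $\emptyset$. These mention at most $Kw$ positions. With probability at least $3/4$, the set $S$ avoids those positions and the entries remain true. Hence $r_{K\ell}\ge3/4$.

Otherwise we may assume $\#F(\emptyset)<\#G(\emptyset)\le k$. Let $H$ consist of the at most $kw$ positions mentioned by the entries of $G$ true at $\emptyset$. Call an $\ell$-set $R$ *good* if $R\in A$ and $R\cap H=\emptyset$. For good $R$,
$$\#F(R)=\#G(R)\ge\#G(\emptyset)>\#F(\emptyset).$$
So we can fix an entry $T(R)$ of $F$ that is true at $R$ and false at $\emptyset$. Its positive variables form a nonempty subset of $R$.

Consider three events.

1. Some $S_j$ lies outside $A$. This has probability at most $Kr_\ell$.
2. The set $S$ meets $H$. This has probability at most $kw\theta\le1/4$.
3. Some $S_j$ is good and $T(S_j)$ mentions a position of $S\setminus S_j$. Given $S_j$, a position outside it lies in $S$ with probability $k\ell/(m-\ell)\le\theta$. So this event has probability at most $Kw\theta\le1/4$.

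If none occurs, then $T(S_1),\dots,T(S_K)$ are all defined and true at $S$. They are distinct, because their sets of positive variables are nonempty and disjoint. Thus $\#F(S)>k$ and $S\notin A$. It follows that $r_{K\ell}\ge1/2-Kr_\ell$. ∎

### Proof of Lemma 5.2

For a subset $A$ of a Boolean cube, let $s(u)$ be the number of neighbours of $u$ outside $A$. We use two published results.

- **Switching lemma** (Håstad 1986; in this form, O'Donnell 2014, Section 4.4). In a CNF of width at most $W$, leave each variable free independently with probability $p$ and fix the others uniformly. The restricted function has decision-tree depth at least $d$ with probability at most $(5pW)^d$.
- **Satisfiability coding lemma** (Paturi et al. 1999). If $A$ is defined by a CNF of width at most $W$, then $\mathbb E[\mathbf 1_A(u)2^{s(u)/W}]\le1$ for uniform $u$.

The first claim adapts the decision-tree argument of Blum and Impagliazzo (1987).

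**Claim 1:** If the terms of $F$ have width at most $w$ and $\#F\le k$ throughout a subcube, then a decision tree of depth at most $k^3w^2$ computes $\#F$ on that subcube.

We use induction on $k$, the case $k=0$ being trivial. Restrict $F$ to the subcube and form all consistent conjunctions of $k$ different entries. Conjunctions from different sets of entries cannot hold together, so any two contain complementary literals.

In each round, choose a conjunction not yet falsified and query its variables. If it is true, output $k$. Otherwise, each surviving conjunction has had at least one new variable queried. After at most $kw$ rounds, and thus $k^2w^2$ queries, some conjunction is known to be true or all are false. In the latter case $\#F\le k-1$ on the remaining subcube. The total depth is at most $k^2w^2+(k-1)^3w^2\le k^3w^2$.

**Claim 2:** Every $(k,w)$-set $A\subseteq\{0,1\}^N$ satisfies $\mathbb E[\mathbf 1_A(u)2^{s(u)/D}]\le4$ for uniform $u$.

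Put $p=1/(10Kw)$ and $W=2K^3w^2$, so that $D=W/p$ and $W\ge2$. Let $B\supseteq A$ be the set on which no defining list has $K$ true entries. It is given by a CNF of width at most $Kw$.

Independently of $u$, choose a set $R$ that contains each coordinate independently with probability $p$. Let $\rho$ be the subcube that agrees with $u$ outside $R$. Given $\rho$, the point $u$ is uniform in $\rho$. Let $d$ be the decision-tree depth of $B$ on $\rho$. The switching lemma gives $\Pr[d\ge j]\le2^{-j}$.

An optimal tree partitions $\rho$ into subcubes $C$ on which membership in $B$ is constant. If $C$ misses $B$, it misses $A$. If $C\subseteq B$, Claim 1 shows that each condition $\#F=\#G$ has a decision tree of depth at most $W$ on $C$. Hence $A\cap C$ is given by a CNF of width at most $W$ in the free coordinates of $C$.

Let $s_R(u)$ count the neighbours outside $A$ in the directions of $R$. At most $d$ of these directions are fixed in $C$. Applying the coding lemma on each $C$ and averaging gives
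$$\mathbb E\big[\mathbf 1_A(u)2^{s_R(u)/W}\big]\le\mathbb E\big[2^{d/W}\big]\le\sum_{j\ge0}2^{-j}2^{j/2}<4.$$
For fixed $u$, the mean of $s_R(u)$ is $p\,s(u)$. Jensen's inequality proves the claim.

To prove the lemma, draw independent tables $y^0$ and $y^1$ with rows from $\nu$, and an independent uniform $u\in\{0,1\}^N$. Let $x$ take row $i$ from $y^{u_i}$, and let $x'$ take it from $y^{1-u_i}$. Then $x$ and $x'$ are independent, each with distribution $\nu^N$.

For fixed $y^0$ and $y^1$, each entry in row $i$ of $x$ is a constant or a literal of $u_i$. Thus $\{u\mid x\in A\}$ is a $(k,w)$-set. For this set, $s(u)$ counts the $i$ such that replacing row $i$ of $x$ by row $i$ of $x'$ gives a table outside $A$. Apply Claim 2 and average over $y^0$ and $y^1$. Since $\mathbb E[s(u)\mid x]=\sigma_A(x)$, another use of Jensen's inequality completes the proof. ∎

### Proof of Theorem 6.2

For each $n$, let $N=2^n$ and $q=2^{-n}$. Let $m$ be an integer computable in time polynomial in $n$ with $|m-n2^n\ln2|\le1$. Reserve $n$ oracle bits, with efficiently computable addresses, for each entry of an $N\times m$ table $x$. Different entries and different $n$ use disjoint bits. An entry is one iff all its bits are one.

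The language $T(O)$ of all $1^n$ whose table has no zero row belongs to $\Pi_2^{p,O}$. A row is zero with probability $\eta=(1-q)^m$, and $N\eta\to1$. So the set $Y$ of tables without a zero row has probability tending to $1/e$.

**Claim:** Fix $k$ and a polynomially clocked nondeterministic machine with oracles $O$ and $\mathbf{EQV}_k^O$. For all large $n$, every random string, and every setting of the oracle outside the $n$th table, the machine errs on $1^n$ with probability at least $1/6$ over the bits of that table.

Generate these bits in two steps. First give each entry an independent uniform background string from $\{0,1\}^n\setminus\{1^n\}$. Then choose the entries of $x$ independently, each being one with probability $q$, and overwrite the background by $1^n$ wherever the entry is one. The resulting bits are uniform.

Fix the backgrounds. Each bit is now a constant or an entry of $x$. By Lemma 4.4, the set $U$ of accepted tables is a union of $L$ many $(k,w)$-sets, with $w$ and $\log L$ polynomial in $n$.

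Let $\ell=\lfloor mq/(2K)\rfloor$, which grows linearly with $n$. For $j\in\{\ell,K\ell\}$, a row has weight $j$ with probability
$$\binom mjq^j(1-q)^{m-j}\ge(mq/j)^j\eta\ge2^\ell\eta.$$
Thus Theorem 5.3 applies for large $n$ with $\beta=2^\ell\eta$, and $\beta N=2^{\Omega(n)}$. Let $Y'$ consist of the tables in $Y\cap U$ with fewer than $N/2$ critical rows. We obtain
$$\Pr[Y']\ge\Pr[Y\cap U]-o(1).$$

Let $Z$ be the set of tables with exactly one zero row. If $z\in Z$ has zero row $i$, the tables of $Y$ that become $z$ when row $i$ is cleared have total probability $\Pr[z](1-\eta)/\eta$. Clearing a noncritical row of a table in $Y'$ gives a table in $Z\cap U$. Summing over these pairs of a table and a row yields
$$\frac N2\Pr[Y']\le\frac1\eta\Pr[Z\cap U].$$
The error probability is therefore at least
$$\Pr[Y\setminus U]+\Pr[Z\cap U]\ \ge\ \Pr[Y\setminus U]+\tfrac12\Pr[Y\cap U]-o(1)\ \ge\ \frac1{2e}-o(1).$$
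The estimates are uniform in everything we fixed, and $1/(2e)>1/6$. This proves the claim.

Majority voting over independent random strings reduces the error of a $\mathrm{BP}\cdot\mathrm{NP}$ machine to $1/12$. For fixed $k$ and a fixed machine, let $S$ be the set of oracles for which it decides $T(O)$ with error at most $1/12$ on every input.

Condition on any finite assignment $\tau$ of oracle bits, and take a large $n$ whose table avoids $\tau$. Averaging the claim gives
$$\tfrac16\le\tfrac1{12}+\Pr[O\notin S\mid\tau].$$
Thus $\Pr[S\mid\tau]\le11/12$ for every $\tau$. By Lévy's zero-one law, these conditional probabilities along the initial segments of $O$ converge almost surely to $\mathbf 1_S(O)$. Hence $\Pr[S]=0$. There are only countably many machines and values of $k$, so the theorem follows. ∎
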